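# Statistical and Computational Limits of Estimating the Single Linkage Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each distance in an unknown $n$-point metric space is measured once, with independent log-normal noise of level $\sigma$, and the single linkage dendrogram of the true metric is to be estimated. Put $\Lambda=\sigma\sqrt{\log n}$. In the worst case, single linkage hierarchical clustering (SLHC) of the measurements misplaces the merge heights of large clusters by a factor $e^{(2+o(1))\Lambda}$. We prove that the minimax factor over all metrics has exact order $1+\Lambda$. This exponential improvement comes from the triangle inequality alone. For fixed $\sigma$ it is attained in quasi-polynomial time, and for fixed $k$ time $n^{O(k)}$ gives a factor $e^{O(\Lambda/\sqrt k)}$. Under a planted clique hypothesis for sparse graphs this trade-off is optimal, so the logarithmic error of SLHC has the best order available in polynomial time. Finally, we show that the full maximum likelihood estimator, which was expected to outperform SLHC, can be inconsistent where SLHC is consistent.

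**Classification codes:** 62H30; 62C20; 68Q17

## 1. Introduction

Hierarchical clustering turns a table of pairwise distances into a dendrogram. In phylogenetics, sensor networks and the analysis of expression data, the entries of that table are themselves measurements. Single linkage is distinguished among clustering methods by its axiomatic and stability properties [3]. However, it merges two clusters on the evidence of their smallest cross distance, and among many noisy measurements the smallest is misleading.

Zhu, Guralnik, Wang, Li and Moran [1] made this an estimation problem, with the dendrogram of an unknown true metric as the parameter. For a class of noise models that includes the log-normal one, they showed that SLHC maximizes a partial likelihood that ignores all measurements off a spanning tree. The triangle inequality ties the ignored measurements to the dendrogram. They therefore expected the maximizer of a full, integrated likelihood to do better, and they proposed looking for tractable approximations to it. A companion paper [2] gave encouraging simulations on five points. Three questions remain: how much information the ignored measurements hold, whether it can be extracted efficiently, and whether maximum likelihood extracts it.

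We answer these questions for large $n$ in the log-normal model of [1], the second one conditionally. The ignored measurements reduce the logarithmic risk from $(2+o(1))\Lambda$ to $\log(1+\Lambda)+O(1)$, and no further. For fixed $\sigma$, the worst-case logarithmic error in the merge heights of large clusters is as follows.

| Estimator | Error |
|---|---|
| Best possible | $\frac12\log\log n+O(1)$ |
| Best in time $n^{\Theta(k)}$, $k$ fixed (lower bound conditional) | $\Theta\big(\sigma\sqrt{(\log n)/k}\big)$ |
| SLHC | $(2+o(1))\,\sigma\sqrt{\log n}$ |
| Full maximum likelihood estimator (MLE) of [1] | $\Omega(\log n)$ |

The closest work on denoising is that of Huang, Jiradilok and Mossel [4]. They recover distances to additive accuracy for points sampled from a space whose small balls have enough mass, assuming a bounded, locally bi-Lipschitz link between distances and observations. Our estimator shares their outline: search for sets that look small, thin them to a net, and test fresh points against the net. Here the metric is arbitrary, accuracy is multiplicative at all scales at once, and the logarithmic link is unbounded. Bateni et al. [5] also estimate distances through well-populated balls, with the help of exact queries. They and Anand et al. [6] study spanning trees of nearly minimal total length under random corruptions. The theory of cluster trees [7] concerns exact distances between random points. One of our losses is a logarithmic version of the merge distortion [8] used there.

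Our lower bounds apply established tools to a family of metrics with hidden bridges. The tools are the second moment method [9] and the conversion of planted cliques into Gaussian observations [10, 11]. Related Gaussian testing problems, including thick paths, are studied in [12].

Section 2 collects the geometric facts we need. Section 3, the main section, determines the minimax risk. Section 4 treats running time and Section 5 treats maximum likelihood. Section 6 discusses the limits of the results.

## 2. Preliminaries

### 2.1. Metrics and single linkage

Let $O$ have $n$ points and put $N=\binom n2$. A *weight* assigns a positive number to each pair of distinct points. A *metric* is a weight satisfying the triangle inequality. An *$r$-chain* is a sequence of points with consecutive weights at most $r$.

The single linkage ultra-metric $\mathfrak{sl}(d)_{xy}$ is the least $r$ for which an $r$-chain joins $x$ to $y$. The classes of points joined by $r$-chains are the *clusters at resolution $r$*. The *merge heights* are the $n-1$ edge weights of any minimum spanning tree (MST). The map $\mathfrak{sl}$ is monotone and homogeneous, so
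$$\|\log\mathfrak{sl}(d)-\log\mathfrak{sl}(d')\|_\infty\le\|\log d-\log d'\|_\infty. \tag{1}$$

For a metric $\theta$ we write $\ell=\log\theta$. For a function $f$ on pairs and disjoint sets $P,Q$, let $f(P,Q)$ be the mean of $f$ over $P\times Q$. Norms without a subscript are Euclidean, $t_+=\max(t,0)$, and $\log^+t=(\log t)_+$. The lemmas of this section are proved in Appendix A.

### 2.2. Balls, chains and bridges

#### 2.2.1. Balls and chains

The first lemma lets us find a ball from block averages. The second says that a large cluster contains, near each of its points, either many points or an evenly spread set.

**Lemma 2.1.** *Let $|B|\ge3k$. Suppose that every closed ball of radius $2r$ centred in $B$ contains fewer than $k$ points of $B$. Then $B$ has disjoint $k$-subsets $P,Q$ with $\ell(P,Q)\ge\log r-1$.*

**Lemma 2.2.** *Let $k,M\ge1$ and $\theta_{xy}\le r$. Suppose that the cluster of $x$ at resolution $r$ has at least $M+2$ points. Then some $S\subseteq O\setminus\{x,y\}$ lies within distance $7kr$ of $x$ and satisfies one of the following:*

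- *$|S|=M$;*
- *$|S|=3k$, and $\ell(P,Q)\ge\log\frac{rj}{2e}$ for all $j$ and all disjoint $j$-subsets $P,Q$ of $S$.*

#### 2.2.2. Bridges

Fix integers $K\ge2$ and $m\ge1$, and give each point a *position* $t_x\in\{0,\dots,2Km\}$. Positions divisible by $2K$ are *hubs*. A pair of points is *remote* if its points lie at different hubs. Put $h_x=\max\{1,\operatorname{dist}(t_x,2K\mathbb Z)\}$, so that $h_x\le K$. For $S\subseteq O$ define
$$\theta^S_{xy}=\begin{cases}\max\{|t_x-t_y|,1\}&\text{if }x,y\in S,\\ \max\{|t_x-t_y|,h_x,h_y\}&\text{otherwise.}\end{cases}$$

**Lemma 2.3.** *Each $\theta^S$ is a metric. On remote pairs, $\mathfrak{sl}(\theta^\varnothing)\ge K/2$, while $\mathfrak{sl}(\theta^S)=1$ if $S$ meets every position.*

### 2.3. Volumes in the fibers of SLHC

Let $T$ be a spanning tree with positive edge weights $w$. As in [1], let $\alpha(T^w)_{xy}$ be the largest weight on the tree path from $x$ to $y$. By [1, Appendix A], the metrics having $T^w$ as a weighted MST form the compact convex polytope
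$$C(T,w)=\{\theta\text{ a metric}:\ \theta|_T=w,\ \theta\ge\alpha(T^w)\}.$$
The metrics with dendrogram $u$ form the union of the $C(T,u|_T)$ over the MSTs $T$ of $u$. We measure volume in the coordinates off $T$. The volume of $C(T,w)$ is positive, since each such coordinate of $\alpha(T^w)$ can be raised independently by up to $\min w$. Let $\nu_{T,w}$ be the uniform probability measure on $C(T,w)$.

**Lemma 2.4.**

*(a) Let $w\le w'\le\gamma w$. Translation by $\alpha(T^{w'-w})$ maps $C(T,w)$ into $C(T,w')$ and changes each coordinate by a factor in $[1,\gamma]$. Moreover, $\operatorname{Vol}C(T,w')\le\gamma^N\operatorname{Vol}C(T,w)$.*

*(b) Let $3/n\le\epsilon\le1$. If at least $\epsilon n$ edges of $T$ have weight at least $\epsilon$, then*
$$\nu_{T,w}\big(\|\log\theta\|^2\le10^{-6}\epsilon^8n^2\big)\le e^{-\epsilon^2n^2/3}.$$

*(c) Partition $O$ into $m$ blocks. Let $u^\circ$ equal $n^{-5}$ within blocks and $1$ between them, and let $T^w$ be any weighted MST of $u^\circ$. With $\nu_{T,w}$-probability at least $n^{-3m^2}$, all distances between blocks lie in $[1,1+3n^{-4}]$. Distances within blocks always lie in $[n^{-5},n^{-4}]$.*

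## 3. Minimax estimation of SLHC

### 3.1. The model and its risk

We use the log-normal model of [1]. The metric $\theta$ is arbitrary, $\sigma$ is known, and we observe
$$X_e=\theta_e\exp(\sigma Z_e),\qquad Y_e=\log X_e=\ell_e+\sigma Z_e,$$
with independent standard normal $Z_e$. Denote the law of the data by $\mathbb P_\theta$. The target is $u=\mathfrak{sl}(\theta)$. Throughout, $n$ is large and $\Lambda=\sigma\sqrt{\log n}$.

Let $s_{xy}$ be the size of the smallest true cluster containing $x$ and $y$. Since the model is scale invariant, we measure errors logarithmically:
$$L_{\rm av}=\frac1N\sum_e\Big|\log\frac{\hat u_e}{u_e}\Big|,\qquad L_{\max}=\max_{e:\ s_e\ge\sqrt n}\Big|\log\frac{\hat u_e}{u_e}\Big|.$$
The maximum omits small clusters because the merge height of an isolated pair may be visible in only one measurement. For either loss $L$, put $\operatorname{Risk}(\hat u)=\sup_\theta\mathbb E_\theta L$, with the supremum taken over all metrics on $O$.

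**Theorem 3.1.** *For both losses, uniformly in $0<\sigma\le n^{1/10}$:*

1. *$\operatorname{Risk}(\mathfrak{sl}(X))=(2+o(1))\Lambda$.*
2. *$\inf_{\hat u}\operatorname{Risk}(\hat u)=\log(1+\Lambda)+O(1)$.*

We first construct the estimator and then prove the theorem in Section 3.3.

### 3.2. Linkage through anchors

#### 3.2.1. Construction

Fix an integer $k\ge1$ and put
$$\eta_j=\frac{4\Lambda}{\sqrt j},\qquad\Delta=3+4\eta_k,\qquad\omega=\sigma\sqrt{\frac k{\log n}},\qquad M=3k\Big\lceil\frac k{\log n}\Big\rceil .$$
Let $\rho$ be an integer, called the *level*. A set $B$ is *tight* if the first inequality below holds for all $j\le k$ and all disjoint $j$-subsets $P,Q\subseteq B$. It is *spread* if the second holds for all of them:
$$Y(P,Q)\le\rho+\eta_j,\qquad\qquad Y(P,Q)\ge\rho-6-\log(k/j)-\eta_j .$$
An *anchor* is a tight set that either has $M$ points, or is spread and has $3k$ points. Anchors $B,B'$ are *neighbours* if $Y(P,Q)\le\rho+3\Delta$ for all disjoint $k$-sets $P\subseteq B$, $Q\subseteq B'$. Every anchor is its own neighbour.

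For each pair $xy$, proceed as follows.

**Step 1.** At level $\rho$, scan the anchors contained in $O\setminus\{x,y\}$ in a fixed order. Keep an anchor if it is not a neighbour of one already kept, and stop if $n$ have been kept. Call the resulting list $\mathcal F(xy,\rho)$.

**Step 2.** Accept $\rho$ if some $B\in\mathcal F(xy,\rho)$ has $\Psi(x,B)\le6\Delta$ and $\Psi(y,B)\le6\Delta$, where
$$\Psi(v,B)=\frac1{|B|}\sum_{b\in B}\max\{Y_{vb}-\rho,\,-\omega\}.$$

**Step 3.** Let $\hat\ell_{xy}$ be the least accepted level with $|\rho-Y_{xy}|\le\eta_1$. If there is none, let $\hat\ell_{xy}=Y_{xy}+\eta_1$.

The estimator is the ultra-metric
$$\hat u^{(k)}=k^{-1/2}\,\mathfrak{sl}(e^{\hat\ell}).$$
Enumeration computes it in $n^{O(M)}$ arithmetic operations, which is $n^{O(k)}$ when $k=O(\log n)$.

An anchor may contain outliers that passed the test through noise. Since the logarithm is unbounded below, a point very near a few outliers could look close to the whole anchor on average. The truncation at $-\omega$, together with the size or the spread of the anchor, prevents this.

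#### 3.2.2. Accuracy

**Theorem 3.2.** *Let $\sigma\le n^{1/10}$. For every metric $\theta$, with probability at least $1-5n^{-6}$, all pairs with $s_e\ge M+2$ satisfy*
$$\Big|\log\frac{\hat u^{(k)}_e}{u_e}\Big|\le\frac12\log k+13\Delta=\frac12\log k+39+\frac{208\Lambda}{\sqrt k}.$$

*Proof.* Let $E_1$ be the event that $|Y(P,Q)-\ell(P,Q)|\le\eta_j$ for all $j$ and all disjoint $j$-sets $P,Q$. Each difference is normal with standard deviation $\sigma/j$. Hence $E_1$ fails with probability at most $\sum_j2n^{2j}n^{-8j}\le4n^{-6}$.

At level $\rho$ write $g_{ab}=(\ell_{ab}-\rho)_+$ and $g_{aa}=0$. The triangle inequality gives
$$g_{ac}\le\log2+g_{ab}+g_{bc}. \tag{2}$$

**(i) Anchors have centres.** On $E_1$, every anchor $B$ contains a point $z$, which we fix and call its centre, such that
$$\frac1{|P|}\sum_{b\in P}g_{zb}\le\Delta\qquad\text{for all }P\subseteq B\text{ with }|P|\ge k. \tag{3}$$
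Indeed, tightness gives $\ell(P,Q)\le\rho+2\eta_j$ for disjoint $j$-subsets with $j\le k$. Apply Lemma 2.1 with $\log r=\rho+2\eta_k+2$. It shows that for some $z\in B$ the set $D=\{b\in B:\theta_{zb}\le2r\}$ has at least $k$ points.

List $B$ as $b_1,b_2,\dots$ in decreasing order of distance from $z$, and let $j\le k$. If $b_j\notin D$, compare $\{b_1,\dots,b_j\}$ with a $j$-subset of $D$. Some pair between them has distance at most $e^{\rho+2\eta_j}$. Whether or not $b_j\in D$, we therefore have
$$\theta_{zb_j}\le2r+e^{\rho+2\eta_j}\le e^{\rho+3+2\eta_j}.$$
Since $\sum_{j\le k}\eta_j\le2k\eta_k$, this proves (3). In particular, fewer than $k$ points of $B$ lie outside its *core* $\{b\in B:g_{zb}\le\Delta\}$.

By (2) and (3), two anchors with the same centre satisfy $Y(P,Q)\le\rho+\log2+2\Delta+\eta_k$ in the neighbour test, so they are neighbours. Thus on $E_1$ the kept anchors have distinct centres, and Step 1 never stops early. Every anchor avoiding $x,y$ therefore has a neighbour in $\mathcal F(xy,\rho)$.

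**(ii) The scores concentrate.** Put $\psi(t)=\mathbb E\max\{t+\sigma Z,-\omega\}$. Then
$$\max\{t,-\omega\}\le\psi(t)\le t_++\eta_k/16. \tag{4}$$
The first inequality is Jensen's. For the second, use
$$\max\{t+\xi,-\omega\}\le t_++\xi+(-\xi-\omega)_+\le t_++\xi+\xi^2/(4\omega)$$
and $\sigma^2/\omega=\eta_k/4$.

The list $\mathcal F(xy,\rho)$ uses no measurement involving $x$ or $y$. Condition on it, and take $B$ in the list and $v\in\{x,y\}$. Then $\Psi(v,B)$ is a $\sigma|B|^{-1/2}$-Lipschitz function of independent standard normals, with mean
$$\bar\Psi(v,B)=\frac1{|B|}\sum_{b\in B}\psi(\ell_{vb}-\rho).$$
By Gaussian concentration, $|\Psi-\bar\Psi|>\eta_k$ has probability at most $2e^{-|B|\eta_k^2/2\sigma^2}\le2n^{-24}$.

Let $E_2$ be the event that no such deviation occurs for any pair $xy$, any integer $\rho$ with $|\rho-\ell_{xy}|\le2\eta_1$, and any such $B$ and $v$. There are at most $n^4$ cases, so $E_2$ fails with probability at most $n^{-6}$. On $E_1$, these deterministic ranges include all levels used in Step 3. From now on we work on $E_1\cap E_2$ and consider only those levels.

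**(iii) An accepted level satisfies $\ell_{xy}\le\rho+13\Delta$.** Let the anchor $B$, with centre $z$, cause the acceptance. Then $\bar\Psi(x,B)\le7\Delta$. List $B$ as $a_1,a_2,\dots$ in increasing order of distance from $x$. We claim that
$$\sum_{i\le k}\min\{\omega,(\rho-\ell_{xa_i})_+\}\le|B|\Delta. \tag{5}$$
Note that $\omega=k\eta_k/(4\log n)$. If $|B|=M$, then $k\omega\le M\eta_k$, and (5) follows.

Otherwise $B$ is spread and $|B|=3k$. For $2\le i\le k$, take two disjoint subsets of $\{a_1,\dots,a_i\}$ of size $j=\lfloor i/2\rfloor\ge i/3$. All distances between them are at most $2\theta_{xa_i}$, so the spread condition gives
$$\rho-\ell_{xa_i}\le6+\log6+\log(k/i)+2\sqrt3\,\eta_i .$$
Use $\sum_{i\le k}\log(k/i)\le k$, and bound the term $i=1$ by $\omega$. The sum in (5) is then at most $k(9+8\eta_k)\le3k\Delta$, which proves the claim.

Put $h=\ell_{xz}-\rho$ and suppose that $h\ge\Delta+1$. Each core point $b$ has $\theta_{zb}\le\theta_{xz}/e$, and hence $\ell_{xb}-\rho\ge h-1$. The core contains at least two thirds of $B$. Bounding the remaining terms by (4) and (5), we get
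$$7\Delta\ge\bar\Psi(x,B)\ge\tfrac23(h-1)-\Delta.$$
So $h\le12\Delta+1$ in every case. The same holds for $y$, and thus $\ell_{xy}\le\rho+12\Delta+1+\log2\le\rho+13\Delta$.

**(iv) A level is accepted if some anchor $S\subseteq O\setminus\{x,y\}$ lies within distance $e^\rho$ of both $x$ and $y$.** Let $B\in\mathcal F(xy,\rho)$ be a neighbour of $S$, with centre $z$. Choose a $k$-set $Q$ in the core of $B$ and a $k$-set $P\subseteq S\setminus Q$. Some pair in $P\times Q$ has distance at most $e^{\rho+3\Delta+\eta_k}$. Hence $\theta_{xz}\le3e^{\rho+3\Delta+\eta_k}$, and so $g_{xz}\le4\Delta$. By (2), (3) and (4),
$$\Psi(x,B)\le\log2+4\Delta+\Delta+\eta_k/16+\eta_k\le6\Delta.$$
The same bound holds for $y$.

**(v) Conclusion.** By (iii), and because $Y_{xy}+\eta_1\ge\ell_{xy}$, we have $\hat\ell\ge\ell-13\Delta$ on all pairs. Therefore $\log\mathfrak{sl}(e^{\hat\ell})\ge\log u-13\Delta$.

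For the other direction, let $s_e\ge M+2$ and $r=u_e$. Let $xy$ be a step of an $r$-chain joining the ends of $e$, and put $\rho=\lceil\log(14kr)\rceil$. The set $S$ of Lemma 2.2 has diameter at most $e^\rho$, so it is tight. It also lies within $e^\rho$ of $x$ and $y$. In the second case of that lemma it is spread, because $\log\frac{rj}{2e}\ge\rho-6-\log(k/j)$. So $S$ is an anchor.

We have $\rho\ge\ell_{xy}\ge Y_{xy}-\eta_1$. Either $\rho>Y_{xy}+\eta_1$, or Step 3 examines $\rho$ and accepts it by (iv). In both cases $\hat\ell_{xy}\le\rho\le\log(kr)+4$. This holds along the whole chain, so $\log\mathfrak{sl}(e^{\hat\ell})_e\le\log u_e+\log k+4$. Dividing by $\sqrt k$ finishes the proof. ∎

The procedure also denoises the metric itself. If the closed ball of radius $\theta_{xy}$ about $x$ contains $M+2$ points, then (iv) gives $\hat\ell_{xy}\le\lceil\log2\theta_{xy}\rceil$ in the same way. With $k=\lceil\Lambda^2\rceil$, all but $nM$ distances are thus recovered within an absolute constant factor.

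### 3.3. Proof of Theorem 3.1

**The risk of SLHC.** By (1), the risk is at most $\sigma\mathbb E\|Z\|_\infty\le\sigma\sqrt{2\log(2N)}\le2\Lambda$.

Conversely, split $O$ into $m=\lceil\log n\rceil$ nearly equal blocks. Take distance $\epsilon$ within blocks and $1$ between them. For $x,y$ in different blocks $I,J$, we have $u_{xy}=1$, $s_{xy}=n$ and
$$\log\mathfrak{sl}(X)_{xy}\le\max\Big\{\log\epsilon+\sigma\|Z\|_\infty,\ \sigma\min_{e\in I\times J}Z_e\Big\}.$$
As $\epsilon\to0$, the mean of the right side tends to $-(2-o(1))\Lambda$. Such pairs form a fraction $1-o(1)$ of all pairs. This proves part 1.

**The minimax upper bound.** We always have $\|\hat\ell-Y\|_\infty\le\eta_1$. By (1), every logarithmic error of $\hat u^{(k)}$ is therefore at most $\frac12\log k+\eta_1+\sigma\|Z\|_\infty$. Use this bound off the event of Theorem 3.2. Use it also on the pairs with $s_e<\sqrt n$, of which there are at most $n^{3/2}$. Whenever $M+2\le\sqrt n$, we obtain for both losses
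$$\operatorname{Risk}(\hat u^{(k)})\le\tfrac12\log k+208\Lambda/\sqrt k+39+o(1). \tag{6}$$
Take $k=\lceil\Lambda^2\rceil$. Then $M=O(n^{2/5}\log n)$, and the right side is at most $\log(1+\Lambda)+O(1)$.

**The minimax lower bound.** Let $K=\lfloor\Lambda^2/10\rfloor$. We may assume $K\ge2$, since otherwise $\Lambda$ is bounded. Use the metrics of Section 2.2.2 with $m=\lceil\log n\rceil$, so that there are $p=2Km+1$ positions. Place $b=\lfloor n/(mp)\rfloor$ *candidates* at each position, and divide the other points evenly among the hubs. Then $p/b\le n^{-1/2}$. Remote pairs form a fraction $1-O(1/m)$ of all pairs, and they have $s_e\ge\sqrt n$ in every $\theta^S$.

Form $S$ by choosing one candidate at each position, uniformly and independently. Let $\mathbb P_0=\mathbb P_{\theta^\varnothing}$, and let $\mathbb P_1$ be the mixture of the $\mathbb P_{\theta^S}$. The vector $\mu^S=\sigma^{-1}\log(\theta^\varnothing/\theta^S)$ is supported on the pairs inside $S$, where
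$$0\le\mu^S_{xy}\le\sigma^{-1}\log^+\frac K{|t_x-t_y|}. \tag{7}$$
Let $S'$ be an independent copy of $S$. The overlap $J=|S\cap S'|$ is binomial with parameters $p$ and $1/b$. Since $\sum_{j\le K}\log^2(K/j)\le2K$, we have $\langle\mu^S,\mu^{S'}\rangle\le2KJ/\sigma^2\le\frac J5\log n$. Consequently,
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E\,e^{\langle\mu^S,\mu^{S'}\rangle}\le(1+n^{1/5}/b)^p\le\exp(n^{-3/10}).$$
The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is therefore at most $n^{-1/10}$. By Lemma 2.3, the expected errors of any estimator on a remote pair under these two laws sum to at least $(1-n^{-1/10})\log(K/2)$. Hence
$$\operatorname{Risk}(\hat u)\ge\tfrac12\big(1-O(1/\log n)\big)\log(K/2)=\log(1+\Lambda)-O(1).\qquad∎$$

The triangle inequality is necessary for this improvement. In the block metric above take $\epsilon=e^{-\Lambda}$, and lower one random entry between each two consecutive blocks to $\epsilon$. This changes $\log u$ by $\Lambda$ on almost all pairs, while $1+\chi^2\le(1+n/\lfloor n/m\rfloor^2)^m\to1$. Over arbitrary weights, every estimator thus has risk at least $(\frac12-o(1))\Lambda$.

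## 4. The cost of improving on SLHC

### 4.1. Reduction from planted clique

The problem $\mathrm{PC}(n,\kappa,q)$ is to distinguish the random graph $G(n,q)$ from the same graph with a clique added on a uniformly random $\kappa$-set. A randomized algorithm *solves* it if both error probabilities are at most $1/6$ for all large $n$. As in [11], we allow exact real arithmetic, elementary functions and Gaussian sampling at unit cost.

**Theorem 4.1.** *Let $K\to\infty$ through integers, with $K^2\le\kappa\le n$ and $q\le1/2$. Put $a=\log K$ and suppose that*
$$\frac{a^2}{\sigma^2}+\frac{7a^{3/2}}\sigma\le\log\frac1q. \tag{8}$$
*If an estimator has risk at most $a/100$ for either loss, then $\mathrm{PC}(n,\kappa,q)$ can be solved with one call to it and $O(n^2\log n)$ further operations.*

*Proof.* Use the bridge metrics with $m=1$. Put $\lceil n/3\rceil$ points at each hub, and divide the rest evenly among the other positions. Let $\mu_e=\sigma^{-1}\log(\theta^\varnothing_e/\theta^O_e)$, which lies in $[0,a/\sigma]$.

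We apply a rejection kernel [11] to each pair. Let $\varphi$ be the standard normal density. Let $f_e$ be the density of $Z-\mu_e$ conditioned on $Z\ge-\sqrt{10a}$. The excluded event has probability at most $K^{-5}$, and (8) gives
$$\frac{f_e}\varphi\le\frac{\exp(\mu_e^2/2+\mu_e\sqrt{10a})}{1-K^{-5}}\le\frac{q^{-1/2}}{1-K^{-5}}\le\frac1q .$$
Thus $f'_e=(\varphi-qf_e)/(1-q)$ is a density. Both densities can be sampled by rejection, with acceptance probability at least $1/2$. Allowing $O(\log n)$ attempts per pair adds a total error of $o(1)$.

Given a graph on $O$, mark each vertex independently with probability $K^2/\kappa$. If both ends of $e$ are marked, draw $W_e$ from $f_e$ when $e$ is an edge, and from $f'_e$ when it is not. For other pairs draw $W_e$ from $\varphi$. Set $X_e=\theta^\varnothing_e\exp(\sigma W_e)$.

Under $G(n,q)$ the data have law $\mathbb P_{\theta^\varnothing}$. In the planted case, let $S$ be the set of marked clique vertices. With probability $1-o(1)$ we have $K^2/2\le|S|\le2K^2$. Given such a size, $S$ is uniform, and it misses some position with probability at most $(2K+1)e^{-K/14}$. Given the clique and the marks, the $W_e$ are independent, with density $f_e$ inside $S$ and $\varphi$ elsewhere. The law of the data is then within $2K^4K^{-5}=o(1)$ of $\mathbb P_{\theta^S}$ in total variation.

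Declare a clique if the mean of $\log\hat u$ over remote pairs is below $\frac12\log(K/2)$. These pairs have $s_e\ge n/3$ and form at least $2/9$ of all pairs. By Lemma 2.3, a wrong answer forces a loss of at least $\frac19\log(K/2)\ge a/10$. Markov's inequality bounds each error probability by $1/10+o(1)$. ∎

### 4.2. The trade-off between time and accuracy

Let $\kappa=\lceil n^{1/10}\rceil$, and consider two hypotheses.

**(A)** No polynomial-time algorithm solves $\mathrm{PC}(n,\kappa,1/2)$.

**(B)** There is $c>0$ such that, for every sufficiently small fixed $\beta>0$, no algorithm solves $\mathrm{PC}(n,\kappa,n^{-\beta})$ in time $O(n^{c/\beta})$.

Hypothesis (A) is a case of the usual planted clique conjecture. Hypothesis (B) is its sparse analogue. It says that exhaustive search for cliques of size $O(1/\beta)$ is optimal up to a constant factor in the exponent. Statistical query bounds for the bipartite problem [13] support it, but we do not know how to derive it from (A).

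**Corollary 4.2.** *The following hold for both losses.*

1. *Assume (B). There is $c'>0$ such that, for every fixed $\sigma$ and integer $k\ge1$, each estimator running in time $O(n^k)$ has risk at least $c'\Lambda/\sqrt k$ for infinitely many $n$. Unconditionally, $\hat u^{(k)}$ runs in time $n^{O(k)}$ and has risk at most $(208+o(1))\Lambda/\sqrt k$.*
2. *Assume (A), and let $\sigma=(\log n)^{3/2}$. Each polynomial-time estimator has risk at least $(\log n)/2001$ for infinitely many $n$. The minimax risk is $2\log\log n+O(1)$.*

*Proof.* For part 1 take $\beta=c_1/k$, with $c_1$ small enough that (B) applies and $c/\beta\ge k+3$. Put $K=\lfloor\exp(\Lambda\sqrt{\beta/2})\rfloor$. Then $K^2\le\kappa$, and the left side of (8) is $(\beta/2+o(1))\log n$. So Theorem 4.1 applies with $q=n^{-\beta}$. The upper bound is (6).

For part 2 apply Theorem 4.1 with $K=\lfloor n^{1/20}\rfloor$ and $q=1/2$, and use Theorem 3.1. ∎

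The same trade-off holds unconditionally for polynomials of low degree. This is additional evidence only, since such bounds need not imply hardness for all algorithms [16].

**Proposition 4.3.** *Construct $\mathbb P_0,\mathbb P_1$ as in Section 3.3, for any $2\le K\le n^{1/5}$ with $\log K\le\Lambda/\sqrt k$. Every polynomial $f(Y)$ of degree $D\le(k\log n)/32$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$.*

*Proof.* Put $V=\langle\mu^S,\mu^{S'}\rangle$. By the formula for additive Gaussian models in [14], the supremum of $(\mathbb E_1f-\mathbb E_0f)^2/\operatorname{Var}_0f$ is $\mathbb E\sum_{d=1}^DV^d/d!$. By (7), $0\le V\le J^2\log n/(2k)$. Since $d!\le D^d$ for $d\le D$,
$$\sum_{d=0}^D\frac{V^d}{d!}\le\sum_{d\ge0}\frac{(DV)^d}{(d!)^2}\le e^{2\sqrt{DV}}\le n^{J/4}.$$
Finally, $\mathbb E\,n^{J/4}\le\exp(n^{1/4}p/b)=1+o(1)$. ∎

## 5. Inconsistency of the full MLE

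Let $\pi(X|\theta)$ be the density of the data. The full likelihood of [1, Section 3.2] is
$$\mathcal L(u)=\sum_{T\text{ an MST of }u}p(T|u)\int\pi(X|\theta)\,d\nu_{T,u|_T}(\theta),$$
where the probabilities $p(T|u)$ are proportional to the volumes of the polytopes. The next theorem holds for any choice of these probabilities. It also holds for the profile version in [1], which takes the largest of the integrals. We compare with a fixed ultra-metric, so that near-maximizers are covered too.

**Theorem 5.1.** *Let $n^{-1/40}\le\sigma\le n^{1/40}$, and let the true metric satisfy $\|\log\theta^*\|^2\le n$. There is a deterministic ultra-metric $u^\circ$ such that, with probability $1-o(1)$, every ultra-metric $u$ with $\mathcal L(u)\ge\mathcal L(u^\circ)$ has all but at most $n^{31/32}$ of its merge heights below $n^{-1/32}$.*

For $\theta^*\equiv1$ and any fixed $\sigma$, the full MLE therefore has $L_{\max}\ge\frac1{32}\log n$ with probability $1-o(1)$. SLHC has error $O(\sqrt{\log n})$.

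For a second example, let $\sigma=1/\log n$. Let $\theta^*$ equal $1/2$ on a perfect matching and $1$ elsewhere, or take a small generic perturbation of this metric. By (1), SLHC finds every merge height within a factor $1+o(1)$, and it recovers the $n/2$ true clusters at resolution $3/4$. The full MLE reports $O(n^{31/32})$ clusters there.

The cause is the normalization of the measures $\nu_{T,w}$. Inventing tight clusters removes most of the freedom in the nuisance metric, and the integrated likelihood rewards this by more than it penalizes the misfit.

*Proof.* Let $\mathbb Q$ be the law of the data under the constant metric $1$. Put $W=Y/\sigma$ and $\mu=\sigma^{-1}\log\theta$, and define
$$R(\theta)=\frac{d\mathbb P_\theta}{d\mathbb Q}=e^{\langle W,\mu\rangle-\|\mu\|^2/2},\qquad R(T,w)=\int R\,d\nu_{T,w}.$$
Up to a factor independent of $u$, $\mathcal L(u)$ lies between the least and greatest of the $R(T,u|_T)$. Take $u^\circ$ from Lemma 2.4(c), with $m=\lceil n^{2/3}\rceil$ nearly equal blocks. At most $n^{4/3}/2$ pairs lie within blocks. Let $G$ be the event
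$$\|W\|^2\le N+n^{1.1},\qquad\sum_{e\text{ within blocks}}W_e^2\le3n^{4/3}.$$
The true mean $\mu^*$ of $W$ has $\|\mu^*\|^2\le n^{1.05}$, so $\mathbb P_{\theta^*}(G)\to1$.

**The likelihood of $u^\circ$.** On the set described in Lemma 2.4(c), the part of $\mu$ within blocks has norm at most $5n^{2/3}(\log n)/\sigma$. The rest has norm at most $3n^{-3}/\sigma$. Hence on $G$, for every MST $T$ of $u^\circ$,
$$\log R(T,u^\circ|_T)\ge-3m^2\log n-O(n^{4/3+1/20}\log^2n)\ge-n^{1.39}. \tag{9}$$

**A fixed competitor.** Call $T^w$ *resolved* if at least $n^{31/32}$ of its weights are at least $n^{-1/32}$. For such a tree, apply Lemma 2.4(b) with $\epsilon=n^{-1/32}$. It gives $\|\mu\|^2\ge A:=10^{-6}n^{1.7}$ outside a set of $\nu_{T,w}$-measure at most $\exp(-n^{31/16}/3)$.

When $\|\mu\|^2\ge A$ and $0\le t\le1/2$,
$$\mathbb E_\theta e^{-t\|W\|^2}=(1+2t)^{-N/2}e^{-t\|\mu\|^2/(1+2t)}\le e^{-Nt+Nt^2-tA/2}.$$
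Take $t=A/(8N)$ and use $n^{1.1}\le A/4$ to obtain $\mathbb P_\theta(G)\le e^{-A^2/(64N)}$. Thus, for an absolute constant $c>0$,
$$\mathbb E_{\mathbb Q}[R(T,w)1_G]=\int\mathbb P_\theta(G)\,d\nu_{T,w}\le e^{-3cn^{1.4}}.$$

**All competitors.** Consider the grid of weighted trees with every $\log w_e$ in $n^{-6}\mathbb Z\cap[-n^2,n^2]$. It has $e^{O(n\log n)}$ elements. Let $H$ be the event that $G$ holds and some resolved grid element has $R(T,w)>e^{-cn^{1.4}}$. Markov's inequality and a union bound give $\mathbb Q(H)\le e^{-cn^{1.4}}$. By Cauchy–Schwarz,
$$\mathbb P_{\theta^*}(H)^2\le e^{\|\mu^*\|^2}\mathbb Q(H)\to0.$$

Work on $G\setminus H$, where $\|W\|\le n$, and let $T^w$ be any resolved tree. If some $|\log w_e|>n^2$, then $\|\mu\|\ge n^{1.9}$ throughout $C(T,w)$. In that case $\log R(T,w)\le-n^2$.

Otherwise round $w$ up to a grid element $w'$, which is still resolved. The translation in Lemma 2.4(a) moves $\mu$ by at most $n^{-5}/\sigma$ in norm. Since $\|\mu\|\le2n^3/\sigma$ on both polytopes, it changes $\log R(\theta)$ by $o(1)$. The ratio of the volumes is at most $e^{Nn^{-6}}=1+o(1)$. Hence
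$$R(T,w)\le2R(T,w')\le2e^{-cn^{1.4}}.$$

In both cases $\log R(T,w)$ is below the bound in (9). All MSTs of an ultra-metric have the same multiset of weights. So if one of them is resolved, then all are, and $\mathcal L(u)<\mathcal L(u^\circ)$. ∎

One might instead maximize the likelihood over the nuisance metric. This fails as well, even in the average loss. The proof is in Appendix B.

**Proposition 5.2.** *Let $\hat\theta$ maximize $\pi(X|\theta)$ over all metrics. For every sufficiently small fixed $\sigma>0$ there are true metrics for which, with probability $1-o(1)$, both losses of $\mathfrak{sl}(\hat\theta)$ are at least $\frac13\log n$.*

## 6. Conclusion

The measurements that SLHC discards are valuable, as Zhu et al. anticipated. Through the triangle inequality they reduce the error factor from $e^{(2+o(1))\Lambda}$ to order $1+\Lambda$. The full MLE does not obtain this gain. For fixed noise and under hypothesis (B), neither does any polynomial-time estimator.

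These results concern the worst case for large $n$, and the constants in Theorem 3.2 are too large for practical use. They do not conflict with the five-point experiments of [2], which estimate only the combinatorial structure and use a different parametrization of the noise. We leave open whether (B) can be replaced by (A) for fixed $\sigma$, and whether the integrated MLE also fails in the average loss.

## Appendix A. Proofs of the geometric lemmas

### A.1. Proof of Lemma 2.1

We use the standard device of removing balls of random radius (see, for example, [15]). Give the pair $ab$ the cost $\log^+(r/\theta_{ab})$.

Start with $U=B$. Choose $v\in U$ to maximize the number of points of $U$ within distance $r$ of $v$, and call this number $g$. For $t$ uniform in $[r,2r]$, let $S_t=\{a\in U:\theta_{va}\le t\}$. Then $g\le|S_t|<k$.

Fewer than $k$ points $a$ can belong to any $S_t$, and each has positive cost with at most $g$ points $b\in U$. The event $a\in S_t$, $b\notin S_t$ has probability at most $\theta_{ab}/r$. Since $s\log(1/s)\le1/e$, the expected cost between $S_t$ and $U\setminus S_t$ is at most $kg/e$. Choose $t$ for which this cost is at most $k|S_t|/e$, and remove $S_t$ from $U$.

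Repeat until at least $k$ points have been removed. Fewer than $2k$ have then been removed, so at least $k$ remain. The total cost between removed and remaining points is at most $2k^2/e\le k^2$. Take $k$ removed points for $P$ and $k$ remaining points for $Q$. Each $\ell_{ab}$ is at least $\log r$ minus the cost of $ab$, so $\ell(P,Q)\ge\log r-1$. ∎

### A.2. Proof of Lemma 2.2

If the whole cluster lies within $7kr$ of $x$, take any $M$ of its points other than $x$ and $y$.

Otherwise an $r$-chain from $x$ leaves this ball. For $1\le i\le3k$, let $v_i$ be the first point of the chain farther than $2ir$ from $x$. Then $2ir<\theta_{xv_i}\le(2i+1)r\le7kr$. These points differ from $x$ and $y$, and they satisfy $\theta_{v_iv_{i'}}\ge|i-i'|r$. Let $S$ be the set of them.

For $a\in P$, the $i$-th nearest index in $Q$ differs from the index of $a$ by at least $i/2$. Hence
$$\ell(P,Q)\ge\log\frac r2+\frac{\log j!}j\ge\log\frac{rj}{2e}.\qquad∎$$

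### A.3. Proof of Lemma 2.3

Both $\theta^\varnothing$ and $\theta^O$ are maxima of a pseudo-metric and an ultra-metric, so they are metrics. It remains to check triples with $x,y\in S$ and $z\notin S$. For these,
$$\theta^S_{xy}\le\theta^\varnothing_{xy}\le\theta^S_{xz}+\theta^S_{zy}.$$
Also $|\theta^S_{xz}-\theta^S_{yz}|\le|t_x-t_y|\le\theta^S_{xy}$, because $h$ is a 1-Lipschitz function of position.

A chain between different hubs has a step $xy$ with $t_x\le c<t_y$, for some odd multiple $c$ of $K$. Either $t_y-t_x\ge K/2$ or $h_x\ge K/2$, so $\theta^\varnothing_{xy}\ge K/2$.

If $S$ meets every position, it contains a 1-chain through all the hubs. Points at the same hub are at distance $1$, and no distance is smaller. ∎

### A.4. Proof of Lemma 2.4

**(a)** Let $\theta\in C(T,w)$ and $v=\alpha(T^{w'-w})$. The sum $\theta+v$ is a metric and equals $w'$ on $T$. It dominates $\alpha(T^w)+v\ge\alpha(T^{w'})$, so it lies in $C(T,w')$. Also $0\le v\le(\gamma-1)\alpha(T^w)\le(\gamma-1)\theta$. The inclusion shows that volume is monotone in $w$. The volume bound follows because $C(T,\gamma w)=\gamma C(T,w)$.

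**(b)** Delete from $T$ the $r\ge\epsilon n$ edges of weight at least $\epsilon$, leaving $r+1$ components. The ultra-metric $\alpha(T^w)$ is below $\epsilon$ within components. Between any two components it is constant and at least $\epsilon$. The number of pairs of components not joined by an edge of $T$ is $d=\binom r2\ge\epsilon^2n^2/3$.

Raise each of these $d$ constants by an arbitrary amount in $[0,\epsilon]$. The result is still in $C(T,w)$. Indeed, a triangle meeting three components had slack at least $\epsilon$ in each of its inequalities, and a triangle meeting two keeps two equal longest sides. Choose one coordinate for each of the $d$ pairs. The projection of $C(T,w)$ on these coordinates thus contains a cube of side $\epsilon$.

Let $f$ be the density of the projection of $\nu_{T,w}$, given by normalized volumes of sections, and put $\lambda=\epsilon^2/2$. Take $y_0$ in the projection and $y$ in the cube. By convexity, the section over $(1-\lambda)y_0+\lambda y$ contains a copy of the section over $y_0$ scaled by $1-\lambda$. Integrating over these points gives $1\ge(1-\lambda)^N(\lambda\epsilon)^df(y_0)$. Since $(1-\lambda)^{-N}\le e^{\epsilon^2N}\le e^{3d/2}$, we get
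$$f\le(9/\epsilon^3)^d.$$

Put $\zeta=\epsilon^3/200$. Substituting $y_i=e^{z_i}$ shows that the set $\{y:\sum_i\log^2y_i\le\zeta^2d\}$ has volume at most $e^{\zeta d}(2\pi e\zeta^2)^{d/2}\le(5\zeta)^d$. Its probability is therefore at most $(45/200)^d\le e^{-d}$. Finally, $\zeta^2d\ge10^{-6}\epsilon^8n^2$.

**(c)** The tree $T$ spans each block with edges of length $n^{-5}$. This gives the claim about distances within blocks.

For $\theta\in C(T,w)$ and blocks $I\ne J$, let $D_{IJ}=\min_{I\times J}\theta$, which lies in $[1,n]$. All entries of $I\times J$ lie in $[D_{IJ},D_{IJ}+2n^{-4}]$. Subtract $n^{-4}\lfloor n^4(D_{IJ}-1)\rfloor$ from each of them. All distances between blocks now lie in $[1,1+3n^{-4}]$. The edges of $T$ are unchanged, because $D_{IJ}=1$ whenever $T$ joins $I$ to $J$.

The result is a metric. A triangle meeting three blocks has all sides in $[1,2]$. In a triangle meeting two blocks, the two long sides change by the same amount and remain at least $1$. The result also dominates $u^\circ$, so it lies in $C(T,w)$.

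This map is a translation on each of at most $(n^5+1)^{m^2/2}\le n^{3m^2}$ pieces of $C(T,w)$. The image of the largest piece has measure at least $n^{-3m^2}$. ∎

## Appendix B. Proof of Proposition 5.2

Let $O=\{1,\dots,n\}$ and $\theta_{ij}=\min\{1,|i-j|/\sqrt n\}$. Then $u_e=n^{-1/2}$ and $s_e=n$ for all $e$. All the statements below hold with probability $1-o(1)$.

The estimate $\hat\theta$ minimizes $\|Y-\log\theta'\|^2$ over metrics $\theta'$. Truncating $Y$ to $[-\frac12\log2,\frac12\log2]$ gives the logarithm of a metric. Choose $\sigma$ so small that $\mathbb E\big(|Z|-\frac{\log2}{2\sigma}\big)_+^2\le10^{-5}$. At most $n^{3/2}$ true distances differ from $1$, and they contribute $o(n^2)$ to the squared residual of the truncation. Hence
$$\|Y-\log\hat\theta\|^2\le10^{-5}\sigma^2n^2.$$
Call a pair *bad* if $|Y_e-\log\hat\theta_e|>\sigma/4$. Call a point *bad* if it belongs to at least $n/40$ bad pairs, and *good* otherwise. There are at most $16\cdot10^{-5}n^2$ bad pairs, and so at most $0.0128\,n$ bad points.

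Since $\mathbb P(Z\ge\frac12)^2>0.09$, Chernoff's bound gives, simultaneously for all $x\ne y$, at least $n/20$ points $z$ with $Y_{xz}\ge\sigma/2$ and $Y_{yz}\le-\sigma/2$. If $x$ and $y$ are good, then for one such $z$ neither $xz$ nor $yz$ is bad. Therefore
$$\hat\theta_{xy}\ge\hat\theta_{xz}-\hat\theta_{yz}\ge e^{\sigma/4}-e^{-\sigma/4}\ge\sigma/2.$$
It follows that each bad point is at $\hat\theta$-distance less than $\sigma/4$ from at most one good point. So at least $0.97\,n$ points are at distance at least $\sigma/4$ from every other point. On at least $99\%$ of pairs we thus have $\mathfrak{sl}(\hat\theta)\ge\sigma/4$. Both losses are at least $0.99\log(\sigma\sqrt n/4)$, which exceeds $\frac13\log n$ for large $n$. ∎
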